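# The Number of Paths Determines How Well a Sparsely Linked ReLU Layer Approximates Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Fan and Zeng approximate polynomials and analytic functions exponentially fast by ReLU networks with sparse, specially placed intra-layer links. We determine how far these links can be thinned or rearranged. Let the links of one hidden layer form an arbitrary directed acyclic graph with $\Pi$ directed paths. For every non-affine polynomial in any number of variables, the best uniform error is $\Pi^{-\Theta(1)}$, with constants independent of the graph. For $x^2$, it lies between $\Pi^{-6}/72$ and $\Pi^{-1/420}$. The lower bound extends to every non-affine $C^2$ target, every depth and every $L^p$ norm. We also show that every link graph approximates analytic functions on $[0,1]^d$ with error $O(\exp(-c(\log\Pi)^{1/(d+1)}))$.

**Keywords:** ReLU networks, intra-layer links, sparse connectivity, approximation rates, lower bounds.

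## 1. Introduction

Approximation theorems for neural networks usually let the proof choose the wiring. In a pruned or randomly sparsified network, the wiring is given and only the weights can be chosen. This distinction matters for height-augmented networks, whose advantage comes from links between neurons of the same layer. The closest earlier results are the following.

- *Sawtooth constructions.* Telgarsky [3] obtained exponentially many oscillations by composing tent maps. Yarotsky [4] summed these sawtooth functions to approximate $x^2$. His construction underlies the rates for analytic functions in [5, 6]. For recent width–depth trade-offs, see [7].
- *Intra-layer links.* Fan, Li, Xiong and Zeng [2] introduced height through such links and analyzed particular link patterns. Li, Fan and Zeng [1] approximate $x^2$ within $4^{-H-1}$ by one layer of height $H$, and derive rates for analytic and $L^p$ functions from this block.
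- *Lower bounds.* A curved target requires many linear pieces [4, 8]. For a general feedforward network with $n$ neurons and at most $L$ on any path, Mehrabi, Tchamkerten and Yousefi [9] bound the number of pieces on a line by $(1+n/L)^L$. Cai et al. [10] bound the expected maximal number of linear regions after random pruning.

These constructions need a suitable wiring, and these bounds use only coarse information about it. For example, the bound of [9] is the same for a single chain of links and for a layer containing all links. We therefore ask two questions: 1) *which link patterns give the exponential accuracy of [1]?* and 2) *what accuracy does a prescribed pattern allow?*

For polynomial targets, both are answered by the number $\Pi$ of directed paths in the link graph. Our contributions are as follows.

- **A construction on every link graph.** Every linked layer computes exactly the piecewise linear interpolant of $x^2$ on a uniform grid with $\Pi^{\Omega(1)}$ cells. Without further layers, it approximates each polynomial with error $\Pi^{-\Omega(1)}$. Whenever $\Pi$ is exponential in the number of neurons, it also recovers the rates of [1] for analytic functions on the cube, up to constants in the exponent. We know of no earlier construction of this kind for a prescribed graph.
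- **A lower bound of the same form.** No choice of weights approximates a non-affine $C^2$ function with error below $c\Pi^{-6}$. The number of correct digits for a non-affine polynomial is therefore $\Theta(\log\Pi)$ on every graph.

| Target | Result | Links | Hidden layers | Error |
|---|---|---|---|---|
| $x^2$ | [1, Lemma 3.1] | designed | 1 | $\le 4^{-H-1}$ |
| $x^2$ | Theorem 3.1 | arbitrary | 1 | $\le\Pi^{-1/420}$ |
| Degree $N$ | [1, Lemma 3.7] | designed | $O(N)$ | $O(4^{-H})$ |
| Degree $N$ | Theorem 3.7 | arbitrary | 1 | $O(\Pi^{-c/N^d})$ |
| Analytic | [1, Theorems 3.5, 3.6] | designed | $O(n^{1/(d+1)})$ | $O(\exp(-cn^{1/(d+1)}))$ |
| Analytic | Theorem 3.8 | arbitrary | 1 | $O(\exp(-c(\log\Pi)^{1/(d+1)}))$ |
| Strongly convex $C^2$ | [9] | arbitrary | any | $\ge c(1+n/L)^{-2L}$ |
| Non-affine $C^2$ | Theorem 4.1 | arbitrary | any | $\ge c\Pi^{-6}$ |

*Table 1. Earlier and new bounds. Here $n$ is the number of neurons, and constants may depend on the target.*

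## 2. Notation and Definition

We use the following conventions.

- $\sigma(z)=\max\{z,0\}$, and logarithms have base 2.
- Graphs are finite, directed and acyclic, without parallel edges. We fix a topological order $<$ on their vertices.
- $(u,v]$ is the set of vertices other than $u$ that lie on some path from $u$ to $v$.
- For a polynomial $P$, $\|P\|_{\rm c}$ is the sum of the absolute values of its monomial coefficients.

**Definition 2.1 (Linked layer).** For a graph $G$, let $\mathcal N(G)$ consist of the functions

$$
\Phi(\boldsymbol x)=A_0(\boldsymbol x)+\sum_{v\in G}c_vh_v(\boldsymbol x),
\qquad
h_v(\boldsymbol x)=\sigma\Big(A_v(\boldsymbol x)+\sum_{u\to v}w_{uv}h_u(\boldsymbol x)\Big),
$$

where $A_0,A_v$ are affine and all weights are real. Set

$$E(f,G)=\inf_{\Phi\in\mathcal N(G)}\|f-\Phi\|_{L^\infty([0,1]^d)}.$$

This is the 3D network of [1] with one hidden layer and links supported on $G$. On the cube, the term $A_0$ costs one additional unlinked neuron. A 3D network of any depth also belongs to $\mathcal N(G)$ if $G$ records all its nonzero connections between hidden neurons. Our lower bounds therefore apply at every depth.

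**Definition 2.2 (Path number).** $\Pi=\Pi(G)$ is the number of directed paths in $G$, including single vertices and the empty path.

With $n$ neurons, $\Pi=n+1$ if there are no links, and $\Pi=2^n$ if all forward links are present.

**Definition 2.3 (Sawtooth and interpolant).** For an integer $s\ge0$ and $x\in[0,1]$, set

$$g_s(x)=\operatorname{dist}(2^sx,2\mathbb Z),\qquad f_s(x)=x^2+4^{-s}\big(g_s(x)-g_s(x)^2\big).\tag{1}$$

The function $f_s$ is the piecewise linear interpolant of $x^2$ at the multiples of $2^{-s}$. It satisfies $|f_s(x)-x^2|\le4^{-s-1}$.

## 3. Approximation of Polynomials and Analytic Functions

Section 3.1 builds $g_s$ and $f_s$ on an arbitrary graph. Section 3.2 deduces the results for polynomials and analytic functions.

### 3.1. Approximation of the Square Function

**Theorem 3.1 (Main Result 1).** *If $\Pi(G)\ge2^{840s}$, then $g_s$ and $f_s$ belong to $\mathcal N(G)$ on $[0,1]$. Consequently, every graph satisfies*

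$$E(x^2,G)\le\Pi(G)^{-1/420}.$$

The constructions in [1, 4] apply tent maps one after another. In a general graph, different paths share neurons and may meet again only after many steps. We instead pass the signal between *sets* of vertices, so that for each input at most one vertex of each set carries a nonzero value.

Lemma 3.3 realizes tent maps on subgraphs called fans, and Lemma 3.4 shows that large fans exist. Lemma 3.6 resolves overlaps between fans. The proof of the theorem then assembles the tents and recovers $x^2$ by a telescoping identity.

Three devices are borrowed from other settings: grouping vertices by logarithmic path counts [11], numbering paths by consecutive intervals [12], and resolving competing claims by a random order [13].

Assume $\Pi\ge2$. Add a vertex $\mathsf{in}$ with edges to all neurons, a vertex $\mathsf{out}$ with edges from all neurons, and the edge $\mathsf{in}\to\mathsf{out}$. Let $b(v)$ count the paths from $v$ to $\mathsf{out}$. Thus $b(\mathsf{in})=\Pi$ and $b(\mathsf{out})=1$. The *level* of $v$ is $\lfloor\log b(v)\rfloor$.

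For $v\ne\mathsf{out}$ we have $b(v)=\sum_{v\to w}b(w)$. Hence levels do not increase along edges, and each vertex has at most one out-neighbor of its own level. Each level therefore splits into trees directed toward their roots. We call these trees *basins*, and *root* always means the root of a basin. We will repeatedly use the following fact:

$$\text{A path whose endpoints have the same level stays in one basin.}\tag{2}$$

The only root of level 0 is $\mathsf{out}$. The vertex $\mathsf{in}$ is also a root. Indeed, deleting the first vertex injects the paths of $G$ starting at $v$ into those avoiding $v$, so $b(v)\le\Pi/2$ for every neuron.

A neuron may skip its activation: add a constant that makes its input positive for all $x\in[0,1]$, and compensate in later biases. We never apply $\sigma$ at $\mathsf{out}$. Unused edges receive weight zero.

**Definition 3.2 (Fans).** Let $u$ be a root of level $\lambda\ge1$, and restrict the graph and its basins to the vertices reachable from $u$. For $1\le\ell\le\lambda$, a *fan* from $u$ of length $\ell$ and size $n\ge1$ is one of the following.

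- A *spread fan* consists of edges $q_i\to w_i$, $1\le i\le n$, with $q_1<\dots<q_n$. The $w_i$ lie in distinct basins of level $\lambda-\ell$, and each $w_i$ has another in-neighbor $p_i<q_i$. The *targets* $v_1,\dots,v_n$ are the roots of these basins.
- A *narrow fan* has targets $v_1=\dots=v_n=v$, where $v$ is a root of level $\lambda-\ell$ whose basin satisfies one of two conditions:
  - (a) some subtree $B$ containing $v$ has at least $2n$ in-neighbors outside $B$;
  - (b) some path in the basin contains at least $2n$ vertices that have an in-neighbor outside the basin.

**Lemma 3.3.** *Take a fan from $u$ with targets $v_1,\dots,v_n$, and positive integers $\phi_1,\dots,\phi_n$, all equal if the fan is narrow. Set*

$$c_i=2\sum_{j<i}\phi_j+\phi_i,\qquad T_i(y)=\sigma(\phi_i-|y-c_i|).$$

*Suppose $u$ carries $y\in[0,2\sum_i\phi_i]$. Using only $u$ and $\bigcup_i(u,v_i]$, one can make every target $v$ carry $\sum_{i:v_i=v}T_i(y)$. Moreover, each $\sigma(y-c_i)$ is an affine function of the values carried by these vertices.*

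*Proof.* We work among the vertices reachable from $u$ and start with an observation. Let $Z\not\ni\mathsf{out}$ contain $u$ and all in-neighbors of its members. Let $\theta$ be nondecreasing on $Z$, with $\theta(u)=0$. Then each $z\in Z$ can carry $\sigma(y-\theta(z))$, because

$$\sigma(\sigma(y-a)-a')=\sigma(y-a-a')\qquad(a'\ge0).$$

*Spread fans.* Let $Z$ consist of the proper ancestors of the $w_i$. Set $\theta(z)=c_i$ for the last $q_i\le z$, and $\theta(z)=0$ if there is none. Since $p_i<q_i$, we have $\theta(u)=0$ and $\theta(p_i)\le c_i-\phi_i$. Thus $w_i$ can compute

$$\sigma\Big(\sigma(y-\theta(p_i))+\theta(p_i)-(c_i-\phi_i)-2\sigma(y-c_i)\Big)=T_i(y).$$

Copy this value along the basin path from $w_i$ to $v_i$. These paths are disjoint. They also avoid $Z$: if one contained a proper ancestor of $w_j$, then (2) would force $j=i$, contradicting acyclicity.

If some $w_i=\mathsf{out}$, then $n=1$. The argument of the outer $\sigma$ is then $y-2\sigma(y-c_1)\ge0$, so that activation can be omitted.

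For narrow fans, write $\phi=\phi_i$ and

$$S_j(y)=y+2\sum_{i=1}^j(-1)^i\sigma(y-i\phi).$$

The required output is $S_{2n-1}(y)$, and $c_i=(2i-1)\phi$.

*Narrow fans of type (a).* Choose in-neighbors $q_1<\dots<q_{2n}$ outside $B$, and let $Z$ consist of them and their ancestors. By (2), $Z$ avoids $B$. Set $\theta(z)=(j-1)\phi$ for the last $q_j\le z$, and $\theta(z)=0$ if there is none. Then $q_j$ carries $\sigma(y-(j-1)\phi)$. The tree $B$ adds these values, with the appropriate coefficients, to give $S_{2n-1}(y)$ at $v$.

*Narrow fans of type (b).* Let $w_1,\dots,w_{2n}$ be such vertices, in path order. Let every vertex of $(u,v]$ outside the basin copy $y$, so that each $w_j$ receives $y$.

Let $L_j$ be the affine function agreeing with $S_j$ on $[j\phi,\infty)$. It has slope $(-1)^j$ and meets the 1-Lipschitz function $S_{j-1}$ at $j\phi$. Hence $S_j=\min\{S_{j-1},L_j\}$ for odd $j$, and $S_j=\max\{S_{j-1},L_j\}$ for even $j$. Equivalently,

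$$(-1)^j(S_j-L_j)=\sigma\big((-1)^j(S_{j-1}-L_j)\big).$$

For $j<2n$, let $w_j$ compute this value and pass it along the path. Then $w_{j+1}$ can recover $S_j$ affinely. Finally, $w_{2n}$ forms $S_{2n-1}$ without an activation and passes it to $v$. The last assertion follows from $2\sigma(y-j\phi)=(-1)^j(S_j-S_{j-1})$. ∎

**Lemma 3.4.** *Every root $u$ of level $\lambda\ge1$ has a fan of some length $\ell$ and size at least $2^{\ell/16-4}$.*

*Proof.* Restrict again to the vertices reachable from $u$. The *drop* $\delta(v)$ is $\lambda$ minus the level of $v$. Only $u$ has drop zero. For each $w\ne u$, call the edge from its earliest in-neighbor *primary*, and its other incoming edges *extra*. The primary edges give a unique path from $u$ to each vertex.

Let $n_\ell$ be the largest size of a fan of length $\ell$, or zero if none exists. We first bound the extra edges in terms of $n_\ell$.

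Fix a basin of drop $\ell$ and put $k=2n_\ell+1$. Condition (a) shows that it has at most $k$ outside in-neighbors. It also has at most $k$ leaves: unless it is a single vertex, apply (a) after deleting its leaves. By (b), each leaf-to-root path has at most $k$ vertices with an outside in-neighbor. Thus at most $k^3$ edges enter the basin.

A basin with $r$ vertices has $r-1$ internal edges, and exactly $r$ primary edges end in it. Therefore

$$\#\{\text{extra edges ending in this basin}\}\le k^3-1\le26n_\ell^3.\tag{3}$$

Next, choose a maximal family of extra edges ending at drop $\ell$, with distinct tails and with heads in distinct basins. It is empty or a spread fan, so it has at most $n_\ell$ members. By maximality, every tail of an extra edge ending at drop $\ell$ sends an extra edge into a chosen basin. Hence

$$\#\{\text{tails of extra edges ending at drop }\ell\}\le26n_\ell^4.\tag{4}$$

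Suppose now that $n_\ell<2^{\ell/16-4}$ for every $\ell$. Call an extra edge $q\to w$ *short* if $\delta(q)>\delta(w)/2$. Let $a(v)$ count the paths from $u$ to $v$ that have no short edge. We claim that

$$a(v)\le2^{3\delta(v)/8}.\tag{5}$$

This holds at $u$, and we induct on $\delta=\delta(v)$. A counted path either is the primary path or has a last extra edge $q\to w$. In the second case, $w$ lies on the primary path to $v$, and $\delta(q)\le\delta/2$. The primary path meets at most one basin of each drop. By (3), the number of choices for $q\to w$ is at most

$$\sum_{j=1}^{\delta}26n_j^3\le\sum_{j=1}^{\delta}\big(2^{3j/16}-2^{3(j-1)/16}\big)=2^{3\delta/16}-1.$$

Each choice determines the rest of the path after $w$, and has $a(q)\le2^{3\delta/16}$ by induction. Thus $a(v)\le1+(2^{3\delta/16}-1)2^{3\delta/16}$, which proves (5).

Finally, classify the paths from $u$ to $\mathsf{out}$ by the tail $q$ of their first short edge, if they have one. A given $q$ accounts for at most $a(q)b(q)$ paths. If $q$ has a short edge ending at drop $\ell$, then

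$$a(q)b(q)\le2^{\lambda+1-5\delta(q)/8}\le2^{\lambda+1-5\ell/16}.$$

Using (4), (5) and $\sum_{\ell\ge1}2^{-\ell/16}<23$, we obtain

$$
2^\lambda\le b(u)\le2^{3\lambda/8}+\sum_{\ell\ge1}26\cdot2^{\ell/4-16}\,2^{\lambda+1-5\ell/16}
\le2^\lambda\Big(2^{-5/8}+\frac{52\cdot23}{2^{16}}\Big)<2^\lambda,
$$

a contradiction. ∎

Fans from different roots can overlap. If the overlap is small, we keep disjoint parts of them. If it is large, we use it to merge many signals.

**Definition 3.5 (Stages).** Let $U,U'$ be nonempty sets of roots of levels $\lambda$ and $\lambda-\ell$, where $\ell\ge1$. A *stage* from $U$ to $U'$ with multiplicity $k\ge2$ is one of the following.

- A *merge* consists of disjoint sets $X_v\subseteq U$, $v\in U'$, each having at least $k$ elements, all of which reach $v$. The sets $\bigcup_{u\in X_v}(u,v]$ must be disjoint for different $v$.
- A *split* consists of one fan from each of some vertices $u\in U$. Their targets together form $U'$, and each target occurs at least $k/2$ times in its fan. The sets $\bigcup_i(u,v_i]$ must be disjoint for different $u$.

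**Lemma 3.6.** *From every nonempty set $U$ of roots of level $\lambda\ge1$, there is a stage with*

$$k^{21}|U'|\ge2^{\ell/40}|U|.\tag{6}$$

*Proof.* Choose a fan from each $u\in U$ by Lemma 3.4. Since $\sum_{\ell\ge1}1/(\ell(\ell+1))=1$, some length $\ell$ is shared by a set $U_0$ with $|U_0|\ge|U|/(\ell(\ell+1))$. These fans have size at least $n=\lceil2^{\ell/16-4}\rceil$. We construct a stage satisfying

$$k^3|U'|\ge\tfrac12\sqrt n\,|U_0|.\tag{7}$$

As long as some root $v$ of level $\lambda-\ell$ is reachable from more than $\sqrt n$ remaining elements of $U_0$, remove all these elements and call them the group $X_v$.

*Case 1: at least half of $U_0$ is removed.* The groups satisfy the disjointness condition for a merge. Indeed, suppose $(u,v]$ meets $(u',v']$, where $u\in X_v$, $u'\in X_{v'}$, and $v$ was selected before $v'$. Then $u'$ reaches $v$ and would have been removed earlier.

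Let $K=\lfloor\sqrt n\rfloor+1\ge2$, and let $m_k$ count the groups of size at least $k$. Then

$$Km_K+\sum_{k>K}m_k\ge|U_0|/2.$$

Since $1/K+\sum_{k>K}k^{-2}\le1$, some $k\ge K$ satisfies $k^2m_k\ge|U_0|/2$. Keeping these $m_k$ groups gives (7).

*Case 2: more than half remains.* Choose a set $U_1$ of at least $|U_0|/4$ remaining vertices whose fans are all spread or all narrow. Order $U_1$ uniformly at random. Assign each root of level $\lambda-\ell$ to the first element of $U_1$ that reaches it, if there is one. In the fan from $u$, retain only the targets assigned to $u$. Each target is retained with probability at least $1/\sqrt n$, and every nonempty remainder is a fan.

If $(u,v]$ meets $(u',v']$, then both $u$ and $u'$ reach both $v$ and $v'$. For retained targets, this forces $u=u'$. The retained fans therefore form a split.

For spread fans, some order gives $|U'|\ge\sqrt n\,|U_1|$, and we take $k=2$. For narrow fans, some order gives $|U'|\ge|U_1|/\sqrt n$, and we take $k=2n$. Both satisfy (7).

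Elementary calculus gives $(\ell+1)2^{-\ell/320}<2^{15/2}$, so $\ell(\ell+1)\le2^{15+\ell/160}$. Hence (7) implies $k^3|U'|\ge2^{\ell/40-18}|U|$. Since $k\ge2$, (6) follows. ∎

*Proof of Theorem 3.1.* For $s=0$, both functions equal $x$. Let $s\ge1$. Starting from $U_0=\{\mathsf{in}\}$, apply Lemma 3.6 repeatedly until reaching $U_J=\{\mathsf{out}\}$. Write $k_j$ for the multiplicity of the stage from $U_{j-1}$ to $U_j$. Multiplying the inequalities (6) gives

$$\prod_{j=1}^Jk_j\ge2^{\lfloor\log\Pi\rfloor/840}\ge2^s.$$

Every edge leaving a root lowers the level. Thus the sets $(u,v]$ of different stages occupy disjoint ranges of levels, and their incoming weights can be chosen independently.

Define integers $\phi(u)$ backward, starting with $\phi(\mathsf{out})=1$. In a merge, set $\phi(u)=\phi(v)$ for $u\in X_v$. In a split, set $\phi(u)=2\sum_i\phi(v_i)$, summing over the targets of its fan with repetitions. Set $\phi(u)=0$ if the stage does not use $u$. Then

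$$\sum_{u\in U_{j-1}}\phi(u)\ge k_j\sum_{v\in U_j}\phi(v),$$

so $\phi(\mathsf{in})\ge2^s$. Remove the vertices with $\phi=0$ from the sets $U_j$ and from the target lists.

Let $\mathsf{in}$ carry $2^sx$. Realize each split by Lemma 3.3 with $\phi_i=\phi(v_i)$. In a merge, let each vertex other than $v$ in $X_v\cup\bigcup_{u\in X_v}(u,v]$ forward its value along one edge within this set. With activations skipped, $v$ receives the sum of the values on $X_v$.

Write $y_u$ for the value at $u$, and $Y_j=\sum_{u\in U_j}y_u$. The tents of a fan vanish at zero and are positive on disjoint intervals. By induction, $0\le y_u\le\phi(u)$, and at most one $y_u$ in each $U_j$ is nonzero. In particular, $Y_j=Y_{j-1}$ in a merge.

For a fan from $u$ and $0\le y\le\phi(u)$, we have

$$\operatorname{dist}\Big(\sum_iT_i(y),2\mathbb Z\Big)=\operatorname{dist}(y,2\mathbb Z),\tag{8}$$

$$y^2-\sum_iT_i(y)^2=4\sum_i\phi_i\,\sigma(y-c_i).\tag{9}$$

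Identity (8) holds because the supports of the tents tile $[0,\phi(u)]$ and have even endpoints. The left side of (9) is piecewise affine and vanishes near zero. Its slope changes only at the $c_i$, where it increases by $4\phi_i$. This proves (9).

Since $Y_J\in[0,1]$, repeated use of (8) gives $Y_J=g_s(x)$.

Let $V$ be the linear span of $1$, $x$ and the neuron outputs just constructed. Then $V\subseteq\mathcal N(G)$ and $g_s\in V$. Each $U_j$ carries at most one nonzero value, so (9) and Lemma 3.3 give $Y_{j-1}^2-Y_j^2\in V$ at every stage. Summing over $j$ yields

$$4^sx^2-g_s(x)^2\in V.$$

By (1), $f_s\in V$. Taking $s=\lfloor(\log\Pi)/840\rfloor$ gives $E(x^2,G)\le4^{-s-1}\le\Pi^{-1/420}$. ∎

**Remark.** Having many linear pieces does not by itself give this accuracy. A composition of $K$ continuous piecewise affine maps $\mathbb R\to\mathbb R$, each with one breakpoint, can equal $g_K$. However, any such composition takes at most $K$ distinct values at its breakpoints. If it is uniformly within $\varepsilon$ of $x^2$, it is therefore affine on an interval of length at least $1/(2K+2)-\varepsilon$. This forces $\varepsilon\ge cK^{-2}$. The proof above uses a specific feature of a linked layer: the output can read every neuron.

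### 3.2. Approximation of Polynomials and Analytic Functions on the Cube

**Theorem 3.7 (Main Result 2).** *For every $d$ there is $C_d>0$ such that every graph $G$ and every polynomial $P$ in $d$ variables of total degree at most $N$, $N\ge1$, satisfy*

$$E(P,G)\le2^N\|P\|_{\rm c}\,\Pi(G)^{-1/(C_dN^d)}.$$

**Theorem 3.8 (Main Result 3).** *If $f:[0,1]^d\to\mathbb R$ extends holomorphically to a complex neighborhood of the cube, then there are $c,C>0$ such that every graph $G$ satisfies*

$$E(f,G)\le C\exp\big(-c(\log\Pi(G))^{1/(d+1)}\big).$$

After rescaling, Theorem 3.8 covers the targets of [1, Theorems 3.5 and 3.6]. The sizes reported there amount to $O(N^{d+1})$ neurons in $O(N)$ layers for error $e^{-N}$. Here the same order of neurons suffices in one layer, for any family of link graphs with exponentially many paths.

The usual proof composes product networks, but a prescribed graph may lack the links needed for that. We use only sums. Lemma 3.9 turns squares into reciprocals by homogeneity, and Lemma 3.10 lets us recover monomials from reciprocals.

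**Lemma 3.9.** *Let $A_1,\dots,A_M:[0,1]^d\to[1,2]$ be affine, let $s\ge1$, and suppose $\log\Pi(G)\ge841sM$. Then there are functions $\Phi_i$ with $|\Phi_i-1/A_i|\le4^{-s}/2$ on the cube, all of whose linear combinations belong to $\mathcal N(G)$.*

*Proof.* Cut the topological order into an initial and a final segment, inducing graphs $G'$ and $G''$. A path is determined by its two parts, so $\Pi(G)\le\Pi(G')\Pi(G'')$. In particular, appending one vertex at most doubles the path number.

Repeatedly remove the shortest initial segment with at least $2^{840s}$ paths. Each such segment has at most $2^{841s}$ paths, so this produces $M$ disjoint subgraphs $G_i$. By Theorem 3.1, each computes $f_s(\xi)$ for $\xi\in[0,1]$.

In the network on $G_i$, replace every affine term $a\xi+a'$ by $a+a'A_i(\boldsymbol x)$, including the term at the output. By positive homogeneity of $\sigma$, the new network computes $\Phi_i=A_if_s(1/A_i)$. Its distance from $1/A_i$ is at most $2\cdot4^{-s-1}$. Since the subgraphs are disjoint, their outputs can be combined linearly. ∎

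**Lemma 3.10.** *For $n\ge1$, the tensor Lagrange basis $(L_{\boldsymbol t})$ on $\{0,1/n,\dots,1\}^d$ satisfies $\sum_{\boldsymbol t}\|L_{\boldsymbol t}\|_{\rm c}\le11^{nd}$.*

*Proof.* In one variable, the basis polynomials are $\prod_{k\ne i}(nz-k)/(i-k)$. The sum of their coefficient norms is at most

$$\sum_{i=0}^n\frac{(2n)^n}{i!(n-i)!}=\frac{(4n)^n}{n!}\le(4e)^n\le11^n.$$

Taking tensor products finishes the proof. ∎

*Proof of Theorem 3.7.* For $0<\varepsilon\le1$, set

$$D=11^{2d}d,\qquad\tau=\varepsilon^{1/N}/D,\qquad s=\lceil N\log(1/\tau)\rceil.$$

Define

$$A_{\boldsymbol t}(\boldsymbol x)=1+\frac\tau d\langle\boldsymbol t,\boldsymbol x\rangle,\qquad R(\boldsymbol t,\boldsymbol x)=\sum_{k=0}^{2N}\Big(-\frac\tau d\langle\boldsymbol t,\boldsymbol x\rangle\Big)^k.$$

Let $\boldsymbol t$ range over the grid of Lemma 3.10 with $n=2N$. On the cube, $1\le A_{\boldsymbol t}\le2$ and $|1/A_{\boldsymbol t}-R(\boldsymbol t,\cdot)|\le\tau^{2N}/2$.

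Put $C_d=841\cdot3^d(1+\log D)$, and suppose that

$$\log\Pi\ge C_dN^d\big(N+\log(1/\varepsilon)\big).\tag{10}$$

Then $\log\Pi\ge841s(2N+1)^d$. Since $4^{-s}\le\tau^{2N}$, Lemma 3.9 gives functions $\Phi_{\boldsymbol t}$ within $\tau^{2N}$ of $R(\boldsymbol t,\cdot)$.

Interpolation in the first argument is exact:

$$R(\boldsymbol z,\boldsymbol x)=\sum_{\boldsymbol t}R(\boldsymbol t,\boldsymbol x)L_{\boldsymbol t}(\boldsymbol z).$$

For $|\boldsymbol j|\le N$, the coefficient of $\boldsymbol z^{\boldsymbol j}$ on the left is $(-\tau/d)^{|\boldsymbol j|}\binom{|\boldsymbol j|}{\boldsymbol j}\boldsymbol x^{\boldsymbol j}$. Thus $\boldsymbol x^{\boldsymbol j}$ is a linear combination of the $R(\boldsymbol t,\boldsymbol x)$ whose coefficients have absolute sum at most $(d/\tau)^N11^{2Nd}=(D/\tau)^N$.

Replacing $R(\boldsymbol t,\cdot)$ by $\Phi_{\boldsymbol t}$ changes each monomial by at most $(D\tau)^N=\varepsilon$. Hence $E(P,G)\le\varepsilon\|P\|_{\rm c}$.

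Now take $\varepsilon=2^N\Pi^{-1/(C_dN^d)}$. If $\varepsilon\le1$, then (10) holds with equality. Otherwise, the zero function suffices. ∎

*Proof of Theorem 3.8.* We use the classical multivariate Bernstein theorem, see for example [6]: for such $f$, there are $\rho>1$, $C>0$ and polynomials $P_N$ of total degree at most $N$ with $\|f-P_N\|_\infty\le C\rho^{-N}$.

These polynomials are uniformly bounded on the cube, so Lemma 3.10 gives $\|P_N\|_{\rm c}\le C'11^{Nd}$. By Theorem 3.7,

$$E(f,G)\le C\rho^{-N}+C'(2\cdot11^d)^N\Pi^{-1/(C_dN^d)}.$$

Choose the largest $N\ge1$ with $C_dN^{d+1}\log(2\cdot11^d\rho)\le\log\Pi$. Both terms are then $O(\rho^{-N})$, which is the claimed bound. If no such $N$ exists, use the zero function and enlarge the constant. ∎

## 4. Lower Bounds in $L^p$

We now show that no choice of weights can compensate for a shortage of paths.

**Theorem 4.1 (Main Result 4).** *Let $f\in C^2([0,1]^d)$ be non-affine. There is $c>0$, depending only on $f$, such that for every graph $G$ and every $\Phi\in\mathcal N(G)$, the set*

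$$\{\boldsymbol x\in[0,1]^d:\ |f(\boldsymbol x)-\Phi(\boldsymbol x)|\ge c\,\Pi(G)^{-6}\}$$

*has measure at least $c$. Moreover, $E(x^2,G)\ge\Pi(G)^{-6}/72$.*

The error is therefore at least a constant times $\Pi^{-6}$ in every $L^p$ norm, in weak $L^1$, and in Gaussian $L^2$. This covers all the error measures used in [1]. Combined with Theorem 3.7, it answers the questions of the introduction for polynomial targets.

**Corollary 4.2.** *Fix a non-affine polynomial $P$. The constants below depend only on $P$.*

1. *As $\Pi(G)\to\infty$, we have $\log(1/E(P,G))=\Theta(\log\Pi(G))$. Thus a family of linked layers converges exponentially in its number of neurons exactly when its path numbers grow exponentially.*
2. *If $G$ has $n\ge1$ neurons and its underlying undirected graph has cycle rank $\nu$, then $E(P,G)\ge cn^{-12}2^{-6\nu}$.*
3. *If each forward link among $n$ ordered neurons is present independently with probability $r=r(n)$, then $\log(1/E(P,G))=\Theta(rn+\log n)$ with probability tending to one.*

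For example, linking each neuron to its two immediate predecessors gives exponential convergence. Placing a comparable number of links at random gives only algebraic convergence.

Theorem 4.1 follows from a bound on breakpoints and the familiar curvature argument [4, 8]. To bound the breakpoints, we unfold the network into a formula and cut it as in Brent's balancing method [14] and tree contraction [15].

**Lemma 4.3.** *On any line segment, a function in $\mathcal N(G)$ has at most $2\Pi(G)^3$ interior breakpoints.*

*Proof.* Consider formulas built from a variable $t$ and constants by addition, scalar multiplication and $\sigma$. Unfolding the network along the segment gives such a formula with at most $\Pi$ occurrences of $t$, one for each input–output path.

We prove by induction that a formula $F$ with $n$ occurrences has at most $2n^3$ breakpoints on a compact interval. Write $\operatorname{br}(F)$ for their number. The case $n=0$ is clear.

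Choose a subformula $g$, and let $n_0$ count the occurrences of $t$ outside it. Replacing $g$ by a new variable $y$ gives a formula $C(t,y)$. Erasing every $\sigma$ on the route from $y$ to the output gives

$$L(t,y)=ay+L(t,0),$$

where $a$ is constant.

For fixed $t$, the value $C(t,y)$ is the projection of $L(t,y)$ onto a closed, possibly unbounded interval independent of $y$. This follows by induction along the route: applying an affine map or $\sigma$ replaces the interval by its image.

Choose $M\ge\max|g|$, and label the two functions $C(\cdot,\pm M)$ as $\alpha\le\beta$. Their order depends only on the sign of $a$. Then

$$F=\operatorname{median}(\alpha,\psi,\beta),\qquad\psi=ag+L(\cdot,0).$$

If $n_0<n$, each of $\alpha$, $\beta$ and $L(\cdot,0)$ has at most $2n_0^3$ breakpoints. The breakpoints of $\alpha,\beta,\psi$ then cut the domain into at most $\operatorname{br}(g)+6n_0^3+1$ open intervals. Within each, the set $\{\alpha<\psi<\beta\}$ is an interval on which $F$ is affine.

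Every breakpoint of $F$ is an endpoint of one of these smaller intervals, or a breakpoint of $\alpha$ or $\beta$. To see this, take an interior point outside their closures, near which $\alpha$ and $\beta$ are affine. Near that point, $F$ takes only the values of $\alpha$ and $\beta$. If these differ at the point, continuity makes $F$ follow one of them. If they agree, then $\alpha\le\beta$ makes them agree nearby. Consequently,

$$\operatorname{br}(F)\le2\operatorname{br}(g)+16n_0^3+2.\tag{11}$$

For $n=1$, take $g=t$ to obtain $\operatorname{br}(F)\le2$.

For $n\ge2$, take a minimal subformula $g$ with more than $2n/3$ occurrences. It is a sum of two formulas with $n_1,n_2\le2n/3$ occurrences, and $n_0<n/3$. By (11) and induction,

$$\operatorname{br}(F)\le4n_1^3+4n_2^3+16n_0^3+2\le\tfrac{16}9n^3+2.$$

The last inequality follows by convexity. Up to exchanging $n_1$ and $n_2$, the extreme points for $(n_1,n_2,n_0)/n$ are $(\frac23,\frac13,0)$ and $(\frac23,0,\frac13)$. The resulting bound is at most $2n^3$ when $n\ge3$. When $n=2$, we have $(n_1,n_2,n_0)=(1,1,0)$, so $\operatorname{br}(F)\le10\le16$. ∎

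*Proof of Theorem 4.1.* Since $f$ is non-affine, there are a unit vector $\boldsymbol e$ and $\kappa>0$ such that $|\partial_{\boldsymbol e}^2f|\ge\kappa$ on a small rotated cube $Q\subset[0,1]^d$ with an edge parallel to $\boldsymbol e$. Let $a$ be its side length, and put $h=a/(12\Pi^3)$.

Divide each full segment of $Q$ parallel to $\boldsymbol e$ into $4\Pi^3$ intervals of length $3h$. By Lemma 4.3, $\Phi$ is affine on at least half of them. For $t$ in the first third of such an interval, the second difference of $f-\Phi$ at $t,t+h,t+2h$ has absolute value at least $\kappa h^2$. At one of these three points, $|f-\Phi|\ge\kappa h^2/4$.

This inequality therefore holds on at least a third of each such interval. By Fubini's theorem, it holds on at least a sixth of $Q$, which proves the first assertion.

For $x^2$ on $[0,1]$, some affine piece of $\Phi$ has length at least $1/(3\Pi^3)$. The best affine approximation to $x^2$ on an interval of length $l$ has uniform error $l^2/8$. This gives the second assertion. ∎

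*Proof of Corollary 4.2.* Part 1 combines Theorems 3.7 and 4.1.

For part 2, the edge sets of two paths with the same endpoints differ by an element of the binary cycle space, which has $2^\nu$ elements. Hence $\Pi\le1+n^22^\nu$, and Theorem 4.1 applies.

For part 3,

$$\mathbb E\,\Pi=1+\sum_{k\ge1}\binom nk r^{k-1}\le1+n(1+r)^{n-1}.$$

Markov's inequality gives $\log\Pi=O(rn+\log n)$ with probability tending to one.

Since $\Pi>n$, it remains to prove $\log\Pi=\Omega(rn)$ when $rn\ge\log n$. Let the first $k=\lceil2/r\rceil=o(n)$ neurons form a block. Scan the others in order, accepting a neuron if it has at least two in-neighbors in the last completed block. Every $k$ accepted neurons form a new block.

A binomial variable of mean at least 2 is at least 2 with probability at least $1/2$. Each neuron is therefore accepted with conditional probability at least $1/2$. With probability tending to one, at least $n/3$ neurons are accepted, giving at least $rn/9-1$ new blocks. At least $2^j$ paths end at each neuron of the $j$-th new block, so $\log\Pi\ge rn/9-1$. Part 1 finishes the proof. ∎

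## 5. Conclusion

The links in a height-augmented layer can be thinned or rearranged without losing exponential accuracy for polynomials precisely as long as exponentially many directed paths remain. More generally, the best error for each non-affine polynomial is $\Pi^{-\Theta(1)}$ on every link graph.

We have not optimized the exponents $1/420$ and $6$, and we place no restriction on the size of the weights. For general analytic targets, our bounds do not match: they put the attainable number of correct digits between constant multiples of $(\log\Pi)^{1/(d+1)}$ and $\log\Pi$. In particular, we leave open whether every analytic function of one variable admits error $\Pi^{-\Omega(1)}$ on every link graph.
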